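# On the Loss of Leadership in Heterogeneous Opinion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies heterogeneous Hegselmann–Krause trajectories whose interconnection topology becomes constant. Mirtabatabaei and Bullo asserted that leader groups then dictate the rate and direction of convergence. Finely tuned counterexamples were found recently, and it was suggested that the resulting eventual monotonicity may survive for generic initial data. We show that it does not. For every linear recurrence with rational coefficients, we construct a population and an open set of initial opinions and confidence bounds on which the topology is constant after one step, and the distance of the average opinion to its limit solves that recurrence up to a geometric factor. One change of topology is necessary: without it, the predicted rate holds for almost every initial vector. We also give an explicit open set of 62-agent systems in which every open-minded agent crosses its final value infinitely often. Finally, for rational data, deciding constant topology, with or without monotonic convergence, is Turing equivalent to the Positivity Problem for linear recurrences.

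## I. Introduction

"The upshot is that Theorem 6.4(iv) may still hold for generic initial configurations" [3]. The theorem in question describes a society in which individuals have stopped changing whom they listen to. It says that every opinion still in motion eventually approaches its limit from one side.

The setting is the bounded confidence model of Hegselmann and Krause [6] with agent-dependent bounds [7], called the htHK model. Mirtabatabaei and Bullo [1], [2] conjectured that its topology always becomes constant. They gave one sufficient condition for constant topology and a second that also ensures monotonic convergence. They further stated that, under constant topology, each open-minded group inherits its rate and direction of convergence from a leader group ([1, Theorem III.4], [2, Theorem 6.4]).

Hegarty, Ognissanti and Wedin [3] disproved both the conjecture and the statement on leaders. Etesami and Touri [4] then found a periodic trajectory, and a counterpart for bounded influence appears in [5]. These periodic examples persist under perturbation, but their topology never settles, so they say nothing about leaders. The counterexamples on leaders in [3] do not persist. Their topology is constant from the start, and the initial offset is chosen orthogonal to a left Perron vector. Whether leadership holds generically among trajectories with eventually constant topology was therefore left open.

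We answer this question negatively, and we determine how far the two sufficient conditions of [1] can be improved. (1) We show that a single change of topology can cancel the Perron mode for *all* data in an open set. The average opinion can then follow any prescribed rational linear recurrence, up to a geometric factor. (2) We prove that the predicted rate holds almost everywhere if the topology never changes, so one change is optimal. (3) We give an explicit open set on which both the predicted rate and the predicted direction fail. (4) We prove that a decidable necessary and sufficient version of either condition exists if and only if the Positivity Problem is decidable. Unconditionally, no such version consists of finitely many polynomial inequalities.

Encoding a recurrence as a small signed perturbation of a positive matrix is a known technique for Markov chains; see [10] and the earlier hardness results in [9]. Here the matrix must arise from equal-weight averaging over intervals centered at the agents, and its Perron mode must vanish without tuning the initial opinions. Weighted clusters were used in [5], and the device of a distant follower is from [3].

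Section II recalls the model. Section III presents the results, and Section IV concludes. The longer proofs are in the Appendix.

## II. Heterogeneous HK Model

Fix confidence bounds $r\in\mathbb R^n_{>0}$. In the *proximity digraph* $G_r(y)$ of $y\in\mathbb R^n$, agent $i$ *sees* the agents in $\mathcal N_i(y)=\{j:|y_i-y_j|\le r_i\}$. Opinions evolve by
$$x_i(t+1)=\frac1{|\mathcal N_i(x(t))|}\sum_{j\in\mathcal N_i(x(t))}x_j(t),$$
which we write as $x(t+1)=A(x(t))x(t)$. We use the terminology of [1].

### A. Agents Classification

A strongly connected component (SCC) with no outgoing edge is *closed-minded* if it is complete, and *moderate-minded* otherwise. All other SCCs are *open-minded*. Let $\Theta$ be the principal submatrix of $A(y)$ on the open-minded agents. Its spectral radius is less than one.

The spectral radius of an SCC is that of its principal submatrix. A *leader* of an open-minded SCC is an open-minded SCC of largest spectral radius among those reachable from it, itself included.

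### B. Final Value at Constant Topology

Suppose that $G_r(x(t))$ is constant for $t\ge\tau$. Then $x(t)$ converges to $x^*=\lim_t A(x(\tau))^tx(\tau)$. There is no moderate-minded component, since it would approach consensus and become complete. Closed-minded agents are at their final values after one more step. Hence, for $t>\tau$, the open-minded part of
$$\Delta(t)=x(t)-x^*$$
is multiplied by $\Theta$ at each step. When $\Delta_i(t)\neq0$, the *per-step convergence factor* of agent $i$ is $k_i(t)=\Delta_i(t+1)/\Delta_i(t)$.

The assertions of [1] on rate and direction are as follows, for an open-minded agent $i$.

- **(R)** Either $\Delta_i(t)$ eventually vanishes, or $k_i(t)$ converges to the spectral radius of the leader of $i$'s SCC.
- **(D)** If $i$'s SCC has a strictly smaller spectral radius than its leader, then there is $t_1\ge\tau$ such that $\Delta_j(t_1)\Delta_i(t)\ge0$ for all $j$ in the leader and all $t\ge t_1$.

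Assertion (R) implies that each opinion is eventually constant or strictly monotone. This is the pseudo-stable behavior of [2, Theorem 6.4(iv)].

Call an equilibrium $z=A(z)z$ *nondegenerate* if $|z_i-z_j|\ne r_i$ for all $i,j$. For such $z$, the *invariant equi-topology neighborhood* of [1] is an open box centered at $z$. The first sufficient condition of [1] states that a trajectory starting in this box has constant topology.

## III. Convergence of htHK Systems

### A. Evolution under Constant Topology

Consider a recurrence
$$u_{t+d}=a_{d-1}u_{t+d-1}+\dots+a_0u_t,\qquad d\ge1,\quad a_0,\dots,a_{d-1}\in\mathbb Q. \tag{1}$$

**Theorem III.1 (Arbitrary recurrences on an open set).** *For every recurrence (1) and every $\eta>0$, there exist an integer $n$, rationals $\lambda,\mu,\rho\in(0,1)$ with $\lambda<\mu<\eta\rho$, a nonempty open set $U\subset\mathbb R^n\times\mathbb R^n_{>0}$, and a surjective linear map $L:\mathbb R^n\to\mathbb R^d$ such that, for all $(x(0),r)\in U$:*

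*(i) The topology is constant for $t\ge1$, and $x^*$ is a nondegenerate equilibrium. There is exactly one open-minded SCC. It contains agent 1 and has spectral radius $\rho$.*

*(ii) $\|\Delta(t)\|=O(\mu^t)$.*

*(iii) For all $t\ge0$, the opinion $x_1(t+1)$ is the average of all opinions at time $t$, and*
$$\Delta_1(t+2)=\lambda^tu_t,$$
*where $u$ solves (1) with $(u_0,\dots,u_{d-1})^T=Lx(0)$.*

*Moreover, $Lx(0)=0$ at some point of $U$. Thus every real solution of (1) occurs, up to a positive factor.*

By (ii), the whole society can converge with a factor that is an arbitrarily small fraction of its leader's spectral radius. For the recurrence $u_{t+1}=-u_t$, part (iii) gives $k_1(t)=-\lambda$ for all $t\ge2$ on the nonempty open subset of $U$ where $Lx(0)\ne0$. On this subset, both (R) and eventual monotonicity fail.

After translation and scaling, this subset meets $(0,1)^n\times(0,1)^n$. For this $n$, the failure therefore has positive probability when opinions and bounds are drawn independently and uniformly from $(0,1)$.

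The time $t\ge1$ in (i) cannot be improved. The next statement makes precise the genericity suggested in [3, Section 6], in the case where the topology never changes.

**Proposition III.2 (Generic rate without a change of topology).** *For every $r$, there is a finite union $Z$ of proper subspaces of $\mathbb R^n$ with the following property. If $x(0)\notin Z$ and the topology is constant for $t\ge0$, then (R) holds for every open-minded agent.*

Genericity does not pass from time $0$ to time $1$ because $A(x(0))$ may be singular. Its entire range can be orthogonal to the left eigenvector that carries the later Perron mode. The following example shows the same cancellation in a form that can be checked by hand.

**Example III.1 (All open-minded agents oscillate).** Place 30, 20 and 10 agents at $-100$, $0$ and $630$. Nine tenths of each cluster are *anchors* with bound $1$. The other six agents are:

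| Type | Bound | Initial opinions |
|---|---|---|
| 1 | 102 | three at $-100$, one at $0$ |
| 2 | 57 | one at $0$ |
| 3 | 1000 | one at $630$ |

Add a *follower* at $3000$ with bound $300000$, and an agent at $200000$ with bound $1$. We show that (R) and (D) fail whenever all 62 opinions and bounds are within $0.1$ of these values.

Let $q_1,q_2,q_3$ be the initial means of the three clusters. At time 1 the anchors are at these means, and the three types are at
$$y(1)=\Big(\frac{3q_1+2q_2}5,\ q_2,\ \frac{3q_1+2q_2+q_3}6\Big)^T.$$
We claim that, for $t\ge1$, the anchors stay fixed and:

- type 1 sees types 1, 2 and the first two groups of anchors;
- type 2 sees types 2, 3 and the middle anchors;
- type 3 sees exactly the first 60 agents.

While this holds, the types obey a recursion of Friedkin–Johnsen form [8]:
$$y(t+1)=\tfrac9{10}y(1)+\tfrac1{10}Py(t),\qquad P=\begin{bmatrix}4/5&1/5&0\\0&1/2&1/2\\2/3&1/6&1/6\end{bmatrix}.$$
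Consequently,
$$y(t+1)-y(t)=10^{-t}P^{t-1}(P-I)y(1). \tag{2}$$

For the unperturbed data, $y(1)=(-60,0,55)^T$ and $y(2)=(-58.8,\,2.75,\,557/12)^T$. Since $P$ is stochastic, (2) gives
$$\|y(t)-y(2)\|_\infty\le\tfrac19\|y(2)-y(1)\|_\infty<0.96\qquad(t\ge2).$$
The follower sees everyone and stays in $[3000,3400]$, where nobody else sees it. The last agent sees only itself. At time 1 the middle anchors see type 2, but it holds exactly their opinion $q_2$, so they do not move.

These bounds verify the claim by induction, and the topology is constant for $t\ge2$. At every time, each distance differs from the relevant bound by more than $1/2$. Stochastic matrices do not increase the maximum norm, so the perturbed data produce the same sequence of digraphs.

The six typed agents form an open-minded SCC whose submatrix has all row sums equal to $1/10$. Its spectral radius is thus $1/10$. The eigenvalues of $P$ are $1$ and $(7\pm\mathrm i\sqrt{11})/30$, and the factor $P-I$ in (2) removes the first, *whatever the values of $q_1,q_2,q_3$*.

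The first two rows of $P$ show that an eigenvector for a nonreal eigenvalue has no zero entry. Since $y(2)\neq y(1)$, each of the six agents satisfies
$$\Delta_i(t)=C_i\,(10\sqrt{15})^{-t}\cos(t\omega+\psi_i),\qquad C_i\ne0,\quad \cos\omega=7/\sqrt{60}.$$
The number $2\cos2\omega=19/15$ is not an algebraic integer, so $\omega/\pi$ is irrational. Hence the factors
$$k_i(t)=\frac{\cos\omega-\sin\omega\,\tan(t\omega+\psi_i)}{10\sqrt{15}}$$
are dense in $\mathbb R$, and (R) fails.

The follower $F$ forms an SCC of spectral radius $1/62$, led by the six agents. Writing $\Delta_3$ for the offset of the type 3 agent, we have $62\Delta_F(t+1)=\Delta_F(t)+60\Delta_3(t+1)$. Thus $\Delta_F(t)$ is a nonzero damped cosine of the above form plus $O(62^{-t})$. As $10\sqrt{15}<62$, it changes sign infinitely often. The six agents are never all at their final values, so (D) fails. $\square$

### B. Constant Topology and Monotonic Convergence

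Given $r$ and $x(0)=y$, the two sufficient conditions of [1] respectively guarantee the following properties.

- **(CT)** $G_r(x(t))=G_r(y)$ for all $t\ge0$.
- **(MC)** Property (CT) holds, and every sequence $x_i(t)$ is monotone.

The *Positivity Problem* asks whether a solution of (1) with given rational initial values satisfies $u_t\ge0$ for all $t$. It is decidable up to order five, while decidability at order six would resolve open problems in Diophantine approximation [11]. Recent preprints announce decidability when the characteristic roots are simple [12], [13]. To our knowledge, the general case is open.

**Theorem III.3 (Exact conditions for constant topology and monotonic convergence).**

*(i) For rational $(y,r)$, with $n$ part of the input, deciding (CT) and deciding (MC) are each Turing equivalent to the Positivity Problem.*

*(ii) The equivalence for (MC) persists when $y$ is required to lie in the invariant equi-topology neighborhood of a nondegenerate equilibrium.*

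*(iii) For each of the two properties, there exist $n$ and $r$ such that the set of $y\in\mathbb R^n$ having that property is not semialgebraic.*

Part (ii) says that knowing the first sufficient condition of [1] does not make monotonicity easier to decide.

## IV. Conclusion

We have shown that leader groups need not govern convergence, even on open sets of data whose topology settles after one step and whose limits are nondegenerate. The same construction identifies the Positivity Problem as the exact obstacle to decidable necessary and sufficient conditions for (CT) and (MC).

We have not minimized the populations or estimated the probability that leadership fails. It remains to find the smallest population with an open set of failures, and to treat the bounded influence model of [2].

## Appendix

We first encode the recurrence in a system of confidence intervals. We then choose the group sizes so that the first update cancels the Perron mode.

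All norms are maximum norms. The parameter $\varepsilon>0$ is a sufficiently small rational. In estimates as $\varepsilon\to0$, the implied constants depend only on (1) and are computable from it.

### A. Encoding the Recurrence

Let $B$ be the companion matrix of (1), so that $u_t=e_1^TB^t(u_0,\dots,u_{d-1})^T$. Put $N=d+1$. Choose a rational $d\times N$ matrix $Q$ with kernel $\mathbb R\mathbf 1$ and first row
$$Q_{1k}=N\Big(\frac{N+1}2-k\Big),\qquad 1\le k\le N.$$
This is possible because the row is nonzero and sums to zero. Let $R$ be the $N\times d$ matrix with $QR=I$ and $\mathbf 1^TR=0$.

Choose a rational $\theta\in(0,1]$ such that $\theta\|B\|\le1$ and all entries of $E=\theta RBQ$ have absolute value less than $1/2$. Note that $E\mathbf 1=0$. Set $E_{j0}=E_{j,N+1}=0$ and
$$\lambda=\theta\varepsilon^2,\qquad \mu=N(N+1)\varepsilon^2,\qquad \rho=\varepsilon+2\mu.$$
For small $\varepsilon$, we have $\lambda<\mu<\eta\rho$ and $\rho<1$.

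The *sites* $s\in\{-N,\dots,N\}$ have positions $p_0=0$ and $p_{\pm j}=\pm4(N+j)$ for $1\le j\le N$. Put $H=24N+6$. The *cells* are the $2H$ points of $(\mathbb Z+\frac12)\cap(-H,H)$.

Each *type* $\alpha$ has a site $s(\alpha)$, a bound $r_\alpha$ and a positive *rate* $\gamma_\alpha$, listed below for $1\le j\le N$ and $0\le k\le N$.

| Type | Site | Bound | Rate |
|---|---|---|---|
| $o$ | $0$ | $3H$ | $\varepsilon$ |
| $(\pm j,*)$ | $\pm j$ | $4N+2$ | $\varepsilon^2(N+1)/2$ |
| $(\pm j,k)$ | $\pm j$ | $p_j+p_k+2$ | $\varepsilon^2(1+E_{jk}-E_{j,k+1})$ |

The *window* of type $o$ is $I_o=[-H,H]$. For $\alpha\neq o$, it is $I_\alpha=[p_{s(\alpha)}-r_\alpha,\ p_{s(\alpha)}+r_\alpha]$. These latter windows lie in $[-H+4,H-4]$, and their endpoints are congruent to $2$ modulo $4$. Let $\ell_\alpha$ be the number of cells in $I_\alpha$. The mean of these cells is $p_{s(\alpha)}$.

The window of $(-j,*)$ contains exactly the negative sites. The window of $(-j,k)$ contains exactly the sites $-N,\dots,k$. The types at positive sites are the mirror images. Therefore the matrix
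$$T_{ss'}=\sum_{\alpha:\ s(\alpha)=s,\ p_{s'}\in I_\alpha}\gamma_\alpha$$
is positive, with entries
$$T_{0s}=\varepsilon,\qquad T_{\pm j,\pm k}=\tfrac32(N+1)\varepsilon^2\quad(k\ge1),\qquad T_{\mp j,\pm k}=(N+1-k+E_{jk})\varepsilon^2\quad(k\ge0).$$
For a vector $v$ indexed by sites, define
$$\sigma(v)=\sum_sv_s,\qquad X(v)=(v_k+v_{-k})_{k=1}^N,\qquad \zeta(v)=-\varepsilon^2(\rho I-\lambda B)^{-1}QX(v).$$
Define the rational vector $f$ by $f^Tv=\sigma(v)-e_1^T\zeta(v)$. Then $f_0=1$, $f_{-s}=f_s$, and $f=\mathbf 1+O(\varepsilon)$ is positive.

**Lemma A.1 (Modes of $T$).**

*(i) $f^TT=\rho f^T$. In particular, $\rho$ is the spectral radius of $T$.*

*(ii) If $f^Tv=0$, then $\sigma(T^tv)=\lambda^te_1^TB^t\zeta(v)$ and $\|T^tv\|\le C\mu^t\|v\|$ for all $t\geq0$. Here $C$ is computable from (1) and $\varepsilon$.*

*(iii) The vector $m'$ with entries $m'_s=\operatorname{sgn}s$ satisfies $Tm'=\mu m'$.*

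*Proof.* Write $\xi=QX(v)$. The entries of $T$ give
$$(Tv)_0=\varepsilon\sigma(v),\qquad X(Tv)=\varepsilon^2\Big(2(N+1)\sigma(v)+\frac{\xi_1}N\Big)\mathbf 1+\lambda RB\xi. \tag{3}$$
Summing the entries, and applying $Q$, we obtain
$$\sigma(Tv)=\rho\sigma(v)+\varepsilon^2\xi_1,\qquad \zeta(Tv)=\lambda B\zeta(v).$$
Since $\varepsilon^2\xi=-(\rho I-\lambda B)\zeta(v)$, it follows that $f^TTv=\rho f^Tv$. The Perron–Frobenius theorem gives (i).

If $f^Tv=0$, then $f^TT^tv=0$. Hence $\sigma(T^tv)=e_1^T\zeta(T^tv)=\lambda^te_1^TB^t\zeta(v)$.

For the norm bound, split $v$ into its even and odd parts under $s\mapsto-s$. The matrix $T$ preserves parity, and $f$ annihilates both parts. An even vector is determined by its entry at $0$ and by $X$. So (3) and $\|\lambda B\|\le\varepsilon^2<\mu$ give the bound for the even part.

On odd vectors, $T$ acts through the $N\times N$ matrix with entries $\varepsilon^2\big(\frac{N+1}2+k-E_{jk}\big)$. This matrix is positive and has all row sums equal to $\mu$. This gives the bound for the odd part, and also (iii). $\square$

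### B. Choosing the Population

There will be $w_\alpha$ agents of type $\alpha$ and $b_c$ anchors in cell $c$. Put $\beta_\alpha=f_{s(\alpha)}\gamma_\alpha$. Lemma A.1(i) reads
$$\sum_{\alpha:\ p_s\in I_\alpha}\beta_\alpha=\rho f_s. \tag{4}$$

**Lemma A.2 (Balanced population).** *There are mirror-symmetric positive integers $w_\alpha,b_c,n_\alpha$ such that*
$$w_\alpha=\gamma_\alpha n_\alpha,\qquad b_c\sum_{\alpha:\ c\in I_\alpha}\beta_\alpha=(1-\rho)\sum_{\alpha:\ c\in I_\alpha}\frac{\beta_\alpha n_\alpha}{\ell_\alpha}, \tag{5}$$
$$n_\alpha=\sum_{c\in I_\alpha}b_c+\sum_{\alpha':\ p_{s(\alpha')}\in I_\alpha}w_{\alpha'}. \tag{6}$$
*The total population is $n=n_o=2HK$ for an integer $K$, and*
$$b_c=(1-\rho)K+O(\varepsilon^2K),\quad n_\alpha=\ell_\alpha K+O(\varepsilon K),\quad w_o=\varepsilon n,\quad w_\alpha=O(\varepsilon^2K)\ \ (\alpha\ne o). \tag{7}$$

*Proof.* Given any vector $(n_\alpha)$, define $w$ and $b$ by (5), and let $n'_\alpha$ be the right side of (6). The map $(n_\alpha)\mapsto(n'_\alpha)$ is linear, with a nonnegative rational matrix. It is irreducible: $n'_o$ depends positively on every $n_\alpha$, and every $n'_\alpha$ depends positively on $n_o$. By (4) and (5),
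$$\sum_\alpha\beta_\alpha n'_\alpha=(1-\rho)\sum_\alpha\beta_\alpha n_\alpha+\rho\sum_\alpha f_{s(\alpha)}w_\alpha=\sum_\alpha\beta_\alpha n_\alpha.$$
Thus its Perron root is $1$. It has a positive rational fixed vector, unique up to scale and hence mirror-symmetric. Scale this vector so that $K=n_o/(2H)$ and all $w_\alpha,b_c$ are integers.

Since $n_\alpha\le n$, the estimates on $w$ follow. By (5), the number $b_c/(1-\rho)$ is a weighted mean of numbers $n_\alpha/\ell_\alpha=O(K)$. In this mean, the types other than $o$ have total weight $O(\varepsilon)$, and $n_o/\ell_o=K$. Hence $b_c=K+O(\varepsilon K)$, and (6) gives the estimate on $n_\alpha$. Inserting that estimate into the weighted mean gives the sharper estimate on $b_c$. $\square$

### C. Proof of Theorem III.1

*1. Initial data.* Define reference data $(\hat x,\hat r)$, assigning each agent to a cell as follows.

- The $b_c$ anchors of cell $c$ start at $c$ and have bound $3/8$.
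- Agents of type $\alpha\ne o$ with site $s$ start at $p_s+\frac14\operatorname{sgn}s$. They are assigned to the cell $p_s+\frac12\operatorname{sgn}s$.
- Agents of type $o$ start at the cells, in such numbers that every cell has exactly $K$ members.

Typed agents have the bounds in the table. The last assignment is possible. Indeed, by (7) each cell has $\varepsilon K+O(\varepsilon^2K)>0$ vacancies, and by (6) the vacancies total $w_o$. Let agent 1 be of type $o$, and put
$$U=\{(x,r):\ \|x-\hat x\|<1/100,\ \|r-\hat r\|<1/100\}.$$

*2. Topology.* At $(\hat x,\hat r)$, each anchor sees exactly the members of its cell. Each agent of type $\alpha$ sees exactly the members of the cells in $I_\alpha$. For $\alpha\ne o$, this is because its confidence interval is $I_\alpha$ shifted by $1/4$, while every agent is at least $1/2$ from each endpoint of $I_\alpha$, on the same side as its cell. All comparisons have margin at least $1/8$, so they persist on $U$.

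Let $q_c$ be the initial mean opinion of cell $c$. At time 1, its anchors are at $q_c$, and all agents of type $\alpha$ are at
$$y_\alpha(1)=\frac1{\ell_\alpha}\sum_{c\in I_\alpha}q_c. \tag{8}$$
Both $|q_c-c|$ and $|y_\alpha(1)-p_{s(\alpha)}|$ are at most $1/100+O(\varepsilon^2)$.

Call a configuration *regular* if every anchor is less than $1/40$ from its cell and every typed agent is less than $1/40$ from its site. For the bounds allowed in $U$, all regular configurations have the same digraph $G$, with all comparisons strict. In $G$, anchors see only the anchors of their own cell. An agent of type $\alpha$ sees the anchors whose cells lie in $I_\alpha$ and the typed agents whose sites lie in $I_\alpha$.

Under $G$, the anchors stay fixed and, by (6),
$$n_\alpha y_\alpha(t+1)=\sum_{c\in I_\alpha}b_cq_c+\sum_{\alpha':\ p_{s(\alpha')}\in I_\alpha}w_{\alpha'}y_{\alpha'}(t). \tag{9}$$
All opinions stay in $[-H,H]$. Hence (7)–(9) give $y_\alpha(t+1)=y_\alpha(1)+O(\varepsilon)$, uniformly in $t$. By induction, for small $\varepsilon$, the vector $x(t)$ is regular for all $t\ge1$, with distances at most $1/50$. Its limit is regular, and is therefore a nondegenerate equilibrium.

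Type $o$ sees everyone. Every other type sees the type $(s,0)$ at its own site, which sees type $o$. So the typed agents form the only open-minded SCC.

Let $S$ be the matrix that sums a vector on the typed agents over each site. For an agent $i$ of type $\alpha$, let $J_{is}=1/n_\alpha$ if $p_s\in I_\alpha$, and $J_{is}=0$ otherwise. Then
$$\Theta=JS,\qquad T=SJ. \tag{10}$$
Thus $\Theta$ has spectral radius $\rho$, which proves (i).

*3. Cancellation of the Perron mode.* For $t\ge1$, put
$$v_s(t)=\sum_{\alpha:\ s(\alpha)=s}w_\alpha\big(y_\alpha(t+1)-y_\alpha(t)\big).$$
By (9), $v(t+1)=Tv(t)$. Multiply (9) at $t=1$ by $\beta_\alpha$ and sum over $\alpha$. Using (5) and (8) for the anchors, and (4) for the typed agents, we find
$$\sum_\alpha\beta_\alpha n_\alpha y_\alpha(2)=(1-\rho)\sum_\alpha\beta_\alpha n_\alpha y_\alpha(1)+\rho\sum_\alpha\beta_\alpha n_\alpha y_\alpha(1).$$
Since $\beta_\alpha n_\alpha=f_{s(\alpha)}w_\alpha$, this says that $f^Tv(1)=0$ throughout $U$.

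The increment of the typed agents from time $t+1$ to time $t+2$ is $Jv(t)$. Lemma A.1(ii) therefore gives (ii).

Agent 1 always sees everyone. For $t\ge0$, the same lemma gives
$$n\big(x_1(t+3)-x_1(t+2)\big)=\sigma(T^tv(1))=e_1^T(\lambda B)^t\zeta(v(1)).$$
Summing these increments yields $\Delta_1(t+2)=\lambda^te_1^TB^tLx(0)$, where
$$Lx(0)=-\frac1n(I-\lambda B)^{-1}\zeta(v(1)).$$
Through (8) and (9), this formula defines a linear map on all of $\mathbb R^n$. This proves (iii).

At $\hat x$, mirror symmetry makes $v(1)$ odd. Hence $X(v(1))=0$ and $L\hat x=0$.

*4. Surjectivity.* The map $x(0)\mapsto q$ is onto. The map $\zeta$ is onto and does not involve $v_0$. It remains to show that $q\mapsto(v_s(1))_{s\ne0}$ is onto.

By (6) and (9),
$$n_\alpha\big(y_\alpha(2)-y_\alpha(1)\big)=\sum_{c\in I_\alpha}b_c\big(q_c-y_\alpha(1)\big)+\sum_{\alpha':\ p_{s(\alpha')}\in I_\alpha}w_{\alpha'}\big(y_{\alpha'}(1)-y_\alpha(1)\big).$$
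By (8), we may replace $b_c$ by $b_c-(1-\rho)K$ in the first sum. By (7), everything except the term $\alpha'=o$ is then $O(\varepsilon^2K\|q\|)$. That term is present exactly when $0\in I_\alpha$. Thus, for $s\ne0$,
$$\frac{v_s(1)}{\varepsilon^3n}=F_s(q)+O(\varepsilon\|q\|),\qquad F_s(q)=\sum_{k=0}^N\frac{\gamma_{(s,k)}}{\varepsilon^2}\big(y_o(1)-y_{(s,k)}(1)\big).$$
The linear forms $F_s$ do not depend on $\varepsilon$.

Let $c_s$ be the cell of $I_{(s,N)}$ farthest from $0$, and put $q^{(s)}=e_{c_s}-e_{H-1/2}$. This vector has mean zero, and the cell $H-1/2$ lies in no window except $I_o$. Therefore $F_s(q^{(s)})<0$. Also, $F_{s'}(q^{(s)})=0$ if $s'$ has the opposite sign to $s$ or if $|s'|<|s|$.

The matrix $\big(F_{s'}(q^{(s)})\big)$ is thus triangular in a suitable order, with nonzero diagonal. Hence $(F_s)_{s\neq0}$ is onto, and so is every sufficiently small perturbation of it. $\square$

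### D. Proof of Proposition III.2

There are finitely many digraphs. Fix one without moderate-minded components, with matrix $A$, and fix an open-minded agent $i$. Let $\rho_i>0$ be the spectral radius of its leader. For every $x(0)\in\mathbb R^n$, define $\Delta(t)=(A^t-\lim_kA^k)x(0)$.

For $t\ge1$, the entries of $\Delta(t)$ on the open-minded agents reachable from $i$ evolve under a block triangular matrix. Its diagonal blocks are primitive, because they are irreducible with positive diagonal. So $\rho_i$ is its only eigenvalue of maximal modulus, and
$$\Delta_i(t)=g(t)\rho_i^t+o(\rho_i^t)$$
for a polynomial $g$ whose coefficients are linear in $x(0)$.

Take $x(0)=e_j$, with $j$ in the leader. Then $\Delta_i(t)=(A^t)_{ij}$. A path from $i$ to $j$, together with primitivity of the leader's block, gives $(A^t)_{ij}\ge c\rho_i^t$ for some $c>0$ and all large $t$.

Hence $g$ is the zero polynomial only for $x(0)$ in a proper subspace. Outside this subspace, $k_i(t)\to\rho_i$. $\square$

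### E. Proof of Theorem III.3

Rational linear recurrence sequences are effectively closed under sums and products. If $D$ is a common denominator of the coefficients and initial values of $u$, then $D^{t+1}u_t$ is an integer. Thus $u_t>0$ is equivalent to $D^{t+1}u_t-1\ge0$, and $u_t\geq0$ is equivalent to $2D^{t+1}u_t+1>0$.

*1. Reduction to Positivity.* Put $\tilde x(t)=A(y)^ty$. Property (CT) holds if and only if, for all $t$, the quantity
$$r_i^2-\big(\tilde x_i(t)-\tilde x_j(t)\big)^2$$
is nonnegative on the edges of $G_r(y)$ and negative on the non-edges. Given (CT), property (MC) holds if and only if, for each $i$, one of the two sequences $\pm(\tilde x_i(t+1)-\tilde x_i(t))$ is nonnegative. These are finitely many instances of Positivity.

*2. Preparing the converse.* By the substitution above, it suffices to decide whether $u_t>0$ for all $t$, for a rational sequence $u$ that never vanishes and has $u_0>0$.

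Build the system of Theorem III.1 for its recurrence. Let $z$ be the limit of the trajectory from $(\hat x,\hat r)$. It is a computable, rational, regular and nondegenerate equilibrium. Type $o$ is at $0$ by symmetry, and the anchors of cell $-1/2$ are exactly at $-1/2$.

Choose a site vector $m$, as a rational linear function of the initial values of $u$, such that
$$\zeta(m)=(u_0,\dots,u_{d-1})^T,\qquad f^Tm=0.$$
This is possible because $\zeta$ is onto and does not involve $m_0$, while $f_0=1$.

Put $h=Jm$. Vectors on the typed agents are extended by zero on the anchors. By (10), $\Theta^th=JT^tm$. Lemma A.1 gives $\|\Theta^th\|\le C'\mu^t$ for a computable $C'$. It also gives
$$(\Theta^th)_i=\lambda^tu_t/n_\alpha \tag{11}$$
for every agent $i$ of a type $\alpha$ whose window contains all sites.

*3. Hardness of (CT).* Let $y=z+\kappa h$, with a rational $\kappa>0$ so small that every $z+\kappa\Theta^th$ is regular. Such a $\kappa$ is computable because $\|\Theta\|\le1$. Raise the bound of the anchors of cell $-1/2$ to $1/2$.

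Up to and including the first change of topology, type $o$ is at $\kappa\lambda^tu_t/n$. The modified anchors see type $o$ exactly when $u_t\le0$, and all other edges are those of $G$. Since $u_0>0$, property (CT) holds if and only if $u_t>0$ for all $t$.

*4. Hardness of (MC).* Keep the bounds $\hat r$. Put $h'=Jm'$, with $m'$ from Lemma A.1(iii), so that $\Theta h'=\mu h'$. From the list of windows, $h'_i=0$ exactly when the window of $i$ contains all sites. Choose a rational $\Lambda$ such that $\Lambda|h'_i|>C'$ for all other typed agents, and let
$$y=z+\kappa(\Theta-I)^{-1}(h+\Lambda h').$$
For small rational $\kappa>0$, the vector $y$ lies in the invariant equi-topology neighborhood of $z$, and its trajectory stays regular. Therefore
$$x(t+1)-x(t)=\kappa\big(\Theta^th+\Lambda\mu^th'\big).$$
The anchors are fixed, and every agent with $h'_i\ne0$ is strictly monotone. By (11), the remaining agents move by $\kappa\lambda^tu_t/n_\alpha$. Since $u_0>0$, property (MC) holds if and only if $u_t\ge0$ for all $t$. This proves (i) and (ii).

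*5. No semialgebraic condition.* The equivalences in steps 3 and 4 hold for any real solution with $u_0>0$. Apply them to
$$u_t=1-at+bt^2,\qquad (a,b)\in[0,1]^2.$$
These sequences share one recurrence. We may choose $\kappa$ and $\Lambda$ uniformly, so that $y$ is an affine function of $(a,b)$.

Properties (CT) and (MC) become $b>\varphi(a)$ and $b\ge\varphi(a)$, respectively, for $a>0$, where
$$\varphi(a)=\max_{t\in\mathbb Z_{\ge1}}\Big(\frac at-\frac1{t^2}\Big).$$
For each integer $t\ge3$, the $t$-th term is the unique maximizer near $a=2/t$. Thus the boundary of each set contains segments of infinitely many different slopes. Neither set is semialgebraic, and affine preimages of semialgebraic sets are semialgebraic. This proves (iii). $\square$
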